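# Local Likelihood Estimation with Almost as Many Categorical Cells as Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Park, Simar and Zelenyuk (2010) studied the normal limit of the local linear maximum likelihood estimator with $p$ continuous regressors, a fixed number of categorical cells, and discrete smoothing weights that all tend to zero. We construct a corrected estimator that has a limit of the same form, for any subvector $\psi$ of the unknown functions, when the number of cells grows with the sample size $n$. The other functions may differ from cell to cell, and small weights are needed only for the regressors that affect $\psi$. We assume a smooth regular likelihood, parameter values in a known compact set, and design densities that are positive near the point of estimation. If the unknown functions and the design densities have uniformly Lipschitz gradients, then, under bandwidth conditions, it is enough that each cell has probability at least $n^{-1+\varepsilon}$. In particular, a function $\psi$ common to all cells is estimated at the rate $n^{-2/(p+4)}$ with their pooled Fisher information. If the other functions and the design densities have only Hölder smoothness $\beta\in(1,2]$, this remains true for up to $n^{\alpha-\varepsilon}$ equally likely cells, where $\alpha=1-p(2-\beta)/\{\beta(p+4)\}$. The exponent is sharp. For the noise variance in Gaussian and stochastic frontier models, no estimator has this limit uniformly when the number of cells is of order $n^{\alpha}$.

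**Key words:** Local likelihood, Categorical variables, Incidental parameters, Sparse grids, Stochastic frontier models.

**JEL Classification:** C13, C14, C2

## 1 Introduction

The discrete kernels of Aitchison and Aitken (1976) and Racine and Li (2004) allow a nonparametric estimator to share information among categories. Park, Simar and Zelenyuk (2010, 2015) brought them into local likelihood estimation. In their setting $Y$ has conditional density $g(y,\theta(x,z))$ given continuous regressors $X=x$ and categorical regressors $Z=z$, where $g$ is known and $\theta$ is a vector of unknown functions. We refer to the 2010 version as PSZ. Two models show what is at stake.

(i) *Stochastic frontiers* (Kumbhakar et al., 2007). Output is a frontier $r(x,z)$, plus normal noise with variance $\sigma^2(x,z)$, minus a half-normal inefficiency with scale $\sigma_u(x,z)$. Many groups of firms may share the frontier while differing in the other two functions.

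(ii) *Truncated regression* (Park et al., 2008). A normal response is observed only above a known level. Its regression function may depend on a few categorical variables, and its variance on many more.

In both cases one would like to pool the cells that share the function of interest. Theorem 3.1 of PSZ does not permit this. It keeps the number of cells fixed, and it requires every discrete weight to be of the order of the squared continuous bandwidth or smaller. Some restriction is unavoidable for their estimator, which fits a single member of the family to a mixture of the pooled cells. For example, take two equally likely normal populations with means $\pm1$ and a common variance. Pooling them with weights $1$ and $w$ inflates the variance by $4w/(1+w)^2$.

The aim of this paper is to find how many cells can be pooled without losing the normal limit. We write $\theta=(\psi,\eta)$, where $\psi$ is the part of interest and $\eta$ may be empty. Theorem 3.1 below gives the limit of a corrected estimator of $\psi$. When all functions have two bounded derivatives, the order of smoothness used by PSZ, it allows $n^{1-\varepsilon}$ equally likely cells. Almost all of them may then have no observation in the smoothing window. For smoothness $\beta\in(1,2]$ and a common $\psi$, the admissible exponent is the number $\alpha$ in the abstract. Theorem 3.2 shows that $\alpha$ cannot be raised in the class of models considered.

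These gains have a price. The estimator is not the maximizer of the local likelihood. We also assume more smoothness of $g$ and of the design densities than PSZ do, and a known compact set of parameter values.

The mixed-data theory has been extended to time series (Park et al., 2017), to category-specific bandwidths (Li et al., 2016), and to regressors that are irrelevant to the whole regression (Hall et al., 2007). These papers keep the number of cells fixed. Our problem is closer to that of Neyman and Scott (1948), with an incidental function in place of each incidental parameter. Bonhomme, Jochmans and Weidner (2026) and Bonhomme, Jochmans, Newey and Weidner (2026) correct for finite-dimensional incidental parameters to any order. Here no two observations need share a nuisance value, so the approximation error within cells must also be removed. Wang et al. (2008) and Shen et al. (2020) found minimax rates for a variance function when there is a single unknown mean function. We know of no earlier result with the range of cells obtained here.

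Several of our tools are borrowed.

- One-step local likelihood estimation is studied by Fan and Chen (1999).
- Estimating the terms of a Taylor expansion from independent observations is the method of Robins et al. (2008) and Koltchinskii and Li (2023).
- We truncate products along the sparse grids of Smolyak (1963). Robins et al. use a related hyperbolic truncation, and Cai and Yuan (2010) exploit the mixed smoothness of products of curves in covariance estimation.
- The lower bound adapts the moment-matching device of Wang et al. and Shen et al.

The new step is to apply a sparse grid to the nonlinear part of the local score, summed over cells. Let $\delta$ be the distance between neighbouring observations in a cell and $h<\delta$ the bandwidth. Squaring the approximation error at that distance gives a bias bound of order $\delta^{2\beta}$. Our correction reduces it to essentially $(\delta h)^\beta$.

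Section 2 defines the estimator and Section 3 states the results. Section 4 gives examples. The conditions and proofs are in Section 5, and Section 6 concludes.

## 2 Methodology

Let $(X^i,Z^i,Y^i)$, $1\le i\le n$, be i.i.d., with $X\in\mathbb R^p$, with $Z$ a vector of $d$ categorical variables, and with $\theta$ taking values in $\mathbb R^k$. The subvector $\psi$ consists of the first $q$ components of $\theta$. A superscript $\psi$ selects these components.

Let $\mathcal D$ be the support of $Z$, whose elements we call cells. Put $p_v=P(Z=v)$ and $f(u,v)=p_vf(u|v)$, where $f(\cdot|v)$ is the density of $X$ in cell $v$. Let $N$ be a known number such that
$$p_v\ge 1/N\qquad\text{for all }v\in\mathcal D .$$
For equally likely cells we take $N$ to be their number. The law of $(X,Z)$, the function $\theta$ and the dimension $d$ may depend on $n$. The family $g$ and the dimensions $p,k,q$ do not.

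We estimate $\psi(x,z)$ for a given $x$ and $z\in\mathcal D$. For a kernel $K$ and a symmetric positive definite matrix $H$ with largest eigenvalue $h$, put $K_H=|H|^{-1}K(H^{-1}\cdot)$. For $w\in[0,1]^d$, the Racine–Li weight of cell $v$ is
$$\Lambda_v=\prod_{j=1}^d w_j^{I(v_j\ne z_j)} .$$
Let $g_1(y,t)=\partial\log g(y,t)/\partial t$, and let $E_t$ denote expectation under $g(\cdot,t)$. The Fisher information and the efficient information for $\psi$ are
$$\rho(t)=E_t\,g_1(Y,t)g_1(Y,t)^\top,\qquad \Omega(t)=\big([\rho(t)^{-1}]_{\psi\psi}\big)^{-1}.$$

The construction uses a small constant $\varepsilon\in(0,1)$, specified in (3.2) below. Set
$$m=\lceil 25p/\varepsilon\rceil,\qquad \delta=\max\{h,\ (N/n)^{1/p}n^{\varepsilon/(4p)}\},\qquad A=\lfloor\log_2(\delta/h)\rfloor .$$
Set aside disjoint subsamples $I_0,\dots,I_m$, each of size $n_0=\lfloor n/\log n\rfloor$. The remaining sample $I$ has size $n'\sim n$.

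*Step 1: pilot values.* For each cell $v$, take the observations of $I_0$ with $Z^i=v$ and $\|X^i-x\|\le\delta$. Let $\tilde f_v$ be their number divided by $n_0$ and by the volume of this ball. Let $\tilde\theta_v$ maximize their likelihood over the compact set $\Theta_0$ of condition (A3). Put
$$\tilde\Omega_v=\Omega(\tilde\theta_v),\qquad s_v(y)=\rho(\tilde\theta_v)^{-1}g_1(y,\tilde\theta_v).$$
One Fisher scoring step gives the working responses
$$\xi^i=\{\tilde\theta_{Z^i}+s_{Z^i}(Y^i)\}^\psi,\qquad i\in I.$$

*Step 2: the error of the scoring step.* The known function $M_v(t)=E_t\,s_v(Y)$ vanishes at $\tilde\theta_v$, and its derivative there is the identity. Hence $t-\tilde\theta_v=J_v(M_v(t))$ near $\tilde\theta_v$, for a smooth map $J_v(b)=b+O(\|b\|^2)$. For small $(b_0,b)\in\mathbb R\times\mathbb R^k$ define
$$\Phi_v(b_0,b)=(1+b_0)\Big\{J_v\Big(\frac b{1+b_0}\Big)-\frac b{1+b_0}\Big\}^\psi ,$$
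and put
$$\gamma_v(u)=\Big(\frac{f(u,v)}{\tilde f_v}-1,\ \frac{f(u,v)}{\tilde f_v}M_v(\theta(u,v))\Big).$$
Given the pilot values, the conditional mean of a working response at $(u,v)$ is $\psi(u,v)-e(u,v)$, where $e(u,v)=\{\theta(u,v)-\tilde\theta_v-M_v(\theta(u,v))\}^\psi$. When $\theta(u,v)$ is near $\tilde\theta_v$,
$$f(u,v)\,e(u,v)=\tilde f_v\,\Phi_v(\gamma_v(u)).\tag{2.1}$$
The Taylor polynomial of $\Phi_v$ of degree $m$ at zero has no constant or linear term. Write it as $\sum_{j=2}^mP_{vj}[\gamma,\dots,\gamma]$, with $P_{vj}$ symmetric and $j$-linear.

*Step 3: estimating the error.* For $l=1,\dots,m$, define the vector measure
$$\hat\gamma_{vl}(du)=\frac1{n_0\tilde f_v}\sum_{i\in I_l:\,Z^i=v}\big(1,s_v(Y^i)\big)\,\mathrm{Dirac}_{X^i}(du)-(1,0)\,du .$$
Given the pilot values, its mean near $x$ is $\gamma_v(u)\,du$. Let $\Pi_a$ be convolution with the kernel $K$ at bandwidth $\delta2^{-a}$. Put $D_0=\Pi_0$ and $D_a=\Pi_a-\Pi_{a-1}$ for $a\ge1$. We estimate $\Phi_v(\gamma_v(u))\,du$ by
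$$\begin{aligned}\hat\Phi_v(du)=\sum_{j=2}^m\Big\{&\sum_{a_1+\dots+a_j\le A}P_{vj}\big[D_{a_1}\hat\gamma_{v1}(u),\dots,D_{a_j}\hat\gamma_{vj}(u)\big]\,du\\&+j\,P_{vj}\big[\hat\gamma_{v1}(du)-\Pi_A\hat\gamma_{v1}(u)\,du,\ \Pi_0\hat\gamma_{v2}(u),\dots,\Pi_0\hat\gamma_{vj}(u)\big]\Big\},\end{aligned}\tag{2.2}$$
where the $a_l$ are nonnegative integers. In this formula a fine resolution in one factor is paid for by coarse resolutions in the others.

*Step 4: the local linear fit.* Let $\ell(u)=(1,\{H^{-1}(u-x)\}^\top)^\top$. Solve for $c\in\mathbb R^q$ and a $q\times p$ matrix $B$ the linear equation
$$\begin{aligned}&\frac1{n'}\sum_{i\in I}\ell(X^i)\otimes\tilde\Omega_{Z^i}\{\xi^i-c-BH^{-1}(X^i-x)\}\,K_H(X^i-x)\Lambda_{Z^i}\\&\qquad+\sum_v\Lambda_v\tilde f_v\int K_H(u-x)\,\ell(u)\otimes\tilde\Omega_v\hat\Phi_v(du)=0 .\end{aligned}\tag{2.3}$$
The estimator is $\hat\psi(x,z)=c$. It may be defined arbitrarily if some cell has no pilot observation or if (2.3) is singular. Both events have probability tending to zero under our conditions.

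## 3 Theoretical Properties

The effective sample size is
$$\nu=n|H|\lambda_1^2/\lambda_2,\qquad\text{where }\lambda_j=\sum_vp_v\Lambda_v^j .$$
Let $U$ be the unit ball centred at $x$. We measure the variation of $\psi$ alone across cells by
$$\Delta_v=\sup_U\|\psi(\cdot,v)-\psi(\cdot,z)\|+\sup_U\|\nabla\psi(\cdot,v)-\nabla\psi(\cdot,z)\|,\qquad\bar\Delta=\lambda_1^{-1}\sum_vp_v\Lambda_v\Delta_v .$$
The bandwidths are deterministic and satisfy
$$n|H|\lambda_2\to\infty,\qquad \nu^{1/2}(h^2+\bar\Delta)=O(1).\tag{3.1}$$
With $\beta\in(1,2]$ the Hölder exponent in (A3), we also require
$$h\le n^{-\varepsilon},\qquad N\le n^{1-\varepsilon},\qquad \nu^{1/2}h^\beta(N/n)^{\beta/p}=O(n^{-\varepsilon}).\tag{3.2}$$
When $\beta=2$, the last requirement follows from (3.1) and $N\le n^{1-\varepsilon}$, after reducing $\varepsilon$ if necessary.

Put $\Omega_v=\Omega(\theta(x,v))$ and $G_j=\sum_v\Lambda_v^jf(x,v)\Omega_v$.

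**Theorem 3.1.** *Assume the conditions of Section 5.1, (3.1) and (3.2). Then*
$$\Sigma_n^{-1/2}\big\{\hat\psi(x,z)-\psi(x,z)-B_H-b_w\big\}\xrightarrow{d}N(0,I_q),\tag{3.3}$$
*where*
$$\Sigma_n=\frac{\int K^2}{n|H|}\,G_1^{-1}G_2G_1^{-1},\qquad B_H=\int\{\psi(x+Hu,z)-\psi(x,z)\}K(u)\,du,$$
$$b_w=G_1^{-1}\sum_v\Lambda_vf(x,v)\Omega_v\{\psi(x,v)-\psi(x,z)\}.$$

The matrix $\Sigma_n$ is of exact order $1/\nu$. By Lemma 5.1, it may be replaced in (3.3) by its version computed from $\tilde f_v$ and $\tilde\Omega_v$. If $\psi(\cdot,z)$ is a fixed twice continuously differentiable function, the $j$th entry of $B_H$ is $\frac12\mu_2\operatorname{tr}(\psi_j''(x,z)H^2)+o(h^2)$, with $\mu_2$ as in (A5).

Consider first the setting of PSZ. The design is fixed, $\psi=\theta$, $H=hI_p$, $nh^p\to\infty$, $h=O(n^{-1/(p+4)})$ and $w^*=\max_jw_j=O(h^2)$. Then (3.1) and (3.2) hold. Writing $\rho_v=\rho(\theta(x,v))$, we get $\Sigma_n\sim\rho_z^{-1}\int K^2/\{nh^pf(x,z)\}$ and
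$$b_w=\sum_{j=1}^dw_j\sum_{v}\frac{f(x,v)}{f(x,z)}\rho_z^{-1}\rho_v\{\theta(x,v)-\theta(x,z)\}+O(w^{*2}),$$
where the inner sum is over the cells that differ from $z$ in coordinate $j$ only. These are the variance and bias expressions of PSZ, given the information identity.

We note that PSZ reach this bias by replacing $E\{g_1(Y,\theta(x,z))\,|\,X=x,Z=v\}$ with $\rho_v\{\theta(x,v)-\theta(x,z)\}$. The step is not valid in general, since the difference between cells does not shrink. In a logit model with success probabilities $\pi_v$, the two quantities are $\pi_v-\pi_z$ and $\pi_v(1-\pi_v)\{\theta(x,v)-\theta(x,z)\}$. For the estimator (2.3), their bias formula does hold.

Next, suppose that $\psi$ does not depend on $Z$. Take all $w_j=1$, $H=hI_p$ and $h=n^{-1/(p+4)}$. Then $b_w=0$ and
$$\Sigma_n=n^{-4/(p+4)}\int K^2\ \Big\{\sum_vf(x,v)\Omega_v\Big\}^{-1}.$$
For fixed $N$, this is the variance of the optimally weighted combination of the cellwise estimators. Condition (3.2) can be met as soon as $N\le n^{\alpha-\varepsilon'}$ for some $\varepsilon'>0$, where
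$$\alpha=1-\frac{p(2-\beta)}{\beta(p+4)} .$$
Thus $\alpha=1$ when $\beta=2$. The same range of $N$ is allowed if $\psi$ depends on a fixed number of the categorical regressors. It suffices that their weights are $O(h^2)$, that the other weights equal one, and that their target category has probability bounded away from zero.

The next theorem shows that $\alpha$ is the right exponent.

**Theorem 3.2.** *Let $g$ be the normal regression model or the normal–half-normal frontier model, and let $\psi=\sigma^2$ be the noise variance. Let $X$ be uniform on $U$, and let $Z$ be independent of $X$ and uniform on $N$ cells. Fix $\beta\in(1,2]$, a set $\Theta_0$ with nonempty interior, and $L$ large enough for this design to satisfy (A3). Let $\mathcal F_n$ be the class of functions $\theta$ that satisfy (A3) and (A4) and whose component $\psi$ does not depend on $Z$.*

*(i) If $N\le n$, there is $c>0$ such that, for large $n$, every estimator $\check\psi$ satisfies*
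$$\sup_{\theta\in\mathcal F_n}P\big\{|\check\psi-\psi(x)|\ge c\,(N/n^2)^{\beta/(2\beta+p)}\big\}\ge\tfrac14 .$$

*(ii) Take all $w_j=1$ and $H=n^{-1/(p+4)}I_p$. If some estimator satisfies (3.3) along every sequence $\theta_n\in\mathcal F_n$, then $N=o(n^\alpha)$.*

The exponent in (i) is also attained. Let $\psi$ be common to all cells, let all $w_j=1$, and let $N\le n^{1-\varepsilon'}$. For small $\varepsilon>0$, choose $H=hI_p$ with
$$nh^p=\min\big\{n^{4/(p+4)},\ n^{-2\varepsilon}(n^2/N)^{2\beta/(2\beta+p)}\big\}.$$
Then (3.1) and (3.2) hold, and in every model covered by Theorem 3.1,
$$\hat\psi-\psi(x)=O_p\big(n^{-2/(p+4)}+n^{\varepsilon}(N/n^2)^{\beta/(2\beta+p)}\big).$$

## 4 Illustration

The following examples are analytic. We do not report simulations.

### 4.1 Example 1

Let $Y$ be normal with variance $\psi$ and mean $\eta$. Here
$$M_v(\psi,\eta)=\big(\psi-\tilde\psi_v+(\eta-\tilde\eta_v)^2,\ \eta-\tilde\eta_v\big),\qquad \Phi_v(b_0,b)=-\frac{b_2^2}{1+b_0}.$$
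The working response is the squared residual $(Y^i-\tilde\eta_{Z^i})^2$. The correction subtracts an estimate of the weighted sum over cells of $f(u,v)\{\eta(u,v)-\tilde\eta_v\}^2$.

Take $p=1$, $\beta=2$ and $N=n^{0.99}$ equally likely cells, each with its own mean function. A cell holds about $n^{0.01}$ observations, and the probability that any of them falls in the window of width $n^{-1/5}$ tends to zero. A common variance function is nevertheless estimated at the rate $n^{-2/5}$. The limit is that of local linear smoothing of the true squared errors.

### 4.2 Example 2

In the frontier model with $\sigma,\sigma_u>0$, the derivatives of $\log g$ grow at most polynomially in $y$ and the tails are Gaussian, so (A1) holds. The first three cumulants are $r-c_1\sigma_u$, $\sigma^2+c_2\sigma_u^2$ and $-c_3\sigma_u^3$, with positive constants $c_j$. This map is injective and has a nonsingular Jacobian, which gives (A2). With $\psi=r$ and $\beta=2$, Theorem 3.1 applies to a frontier shared by $n^{1-\varepsilon}$ equally likely groups, each with its own noise and inefficiency functions.

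Conditions (A1) and (A2) also hold for logit and probit models, and for normal regression truncated at a known point.

## 5 Technical Details

Below, $c$ and $C$ are positive constants that do not depend on $n$ or on the cell. The ball $U$ can stand for any fixed neighbourhood of $x$, after rescaling $X$.

### 5.1 Regularity conditions

**(A1)** The parameter set $\mathcal O\subset\mathbb R^k$ is open and convex. The density $g(y,t)$, taken with respect to a $\sigma$-finite measure $dy$, is positive on a set that does not depend on $t$, and is infinitely differentiable in $t$. For every compact $\mathcal C\subset\mathcal O$ and all integers $j,s\ge1$,
$$\int\Big\{1+\max_{1\le i\le j}\sup_{t\in\mathcal C}\|\partial_t^i\log g(y,t)\|\Big\}^s\sup_{t\in\mathcal C}g(y,t)\,dy<\infty .$$

**(A2)** Distinct values of $t$ give distinct laws, and $\rho(t)$ is positive definite on $\mathcal O$.

**(A3)** There are a known compact convex set $\Theta_0\subset\mathcal O$ and constants $L$ and $\beta\in(1,2]$ such that, for all $u\in U$ and $v\in\mathcal D$, we have $\theta(u,v)\in\Theta_0$ and $L^{-1}\le f(u|v)\le L$. On $U$, the gradients of $\theta(\cdot,v)$ and $f(\cdot|v)$ are bounded by $L$ and are Hölder continuous with exponent $\beta-1$ and constant $L$.

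**(A4)** The gradient of $\psi(\cdot,z)$ is Lipschitz on $U$ with constant $L$.

**(A5)** $K$ is a bounded, spherically symmetric probability density supported in the unit ball, with $\int uu^\top K(u)\,du=\mu_2I_p$.

Condition (A1) justifies differentiation under the integral sign to all orders. It also bounds all moments of the score, uniformly on compact sets. We do not need concavity of the log-likelihood or uniqueness of the root of the local score equation. Beyond the common bounds in (A3), nothing links the functions $\eta(\cdot,v)$ of different cells.

### 5.2 Proof of Theorem 3.1

Put $T=n_0\delta^p/N$ and $\tau=n^{-\varepsilon/(50p)}$. For large $n$, (3.2) and the definition of $\delta$ give
$$h\le\delta\le n^{-\varepsilon/(5p)}\le\tau,\qquad T\ge n^{\varepsilon/(5p)}\ge\tau^{-2}.\tag{5.1}$$
Since $\lambda_1^2\le\lambda_2\le\lambda_1$, we have $n|H|\lambda_2\le\nu\le n$. In particular $\nu\to\infty$. Also $h\ge n^{-1/p}$ eventually, so $A=O(\log n)$. Finally,
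$$\nu^{1/2}\tau^{m+1}\le\tau,\qquad \nu^{1/2}(\delta h)^\beta\le Ch^{2\beta-2}+Cn^{-\varepsilon/2}.\tag{5.2}$$
Both right-hand sides tend to zero as a power of $n$.

**Lemma 5.1.** *With probability tending to one,*
$$\max_{v\in\mathcal D}\Big\{\|\tilde\theta_v-\theta(x,v)\|+\Big|\frac{\tilde f_v}{f(x,v)}-1\Big|\Big\}\le\tau .\tag{5.3}$$

*Proof.* There are at most $N\le n$ cells. The number $n_v$ of pilot observations in cell $v$ is binomial with mean at least $cT$. Chernoff's inequality and a union bound show that, with probability tending to one, every $n_v$ has relative deviation at most $T^{-1/4}$ from its mean. Then $n_v\ge cT$ and $\tilde f_v/f(x,v)=1+O(\delta+T^{-1/4})$ for all $v$.

Condition on regressors for which this holds. Let $Q_v(t)$ be the average of $\log\{g(Y^i,t)/g(Y^i,\theta(x,v))\}$ over the pilot observations of cell $v$. Choose a compact convex $\mathcal C\subset\mathcal O$ containing $\Theta_0$ in its interior. For $s>k$, Morrey's inequality bounds $\sup_{\mathcal C}|Q_v-EQ_v|$ by a constant times the Sobolev $W^{1,s}(\mathcal C)$ norm of $Q_v-EQ_v$. The Marcinkiewicz–Zygmund inequality and (A1) therefore give
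$$E\sup_{\mathcal C}|Q_v-EQ_v|^s\le C_sT^{-s/2}.$$
Hence the probability that some cell has a supremum above $T^{-1/4}$ is at most $C_sNT^{-s/4}$. This tends to zero for large $s$.

The Kullback–Leibler divergence between $t,t'\in\Theta_0$ is at least $c\|t-t'\|^2$. Near the diagonal this follows from Taylor's formula, and elsewhere from identifiability and compactness. Since $\theta(\cdot,v)$ is Lipschitz,
$$EQ_v(t)\le-c\|t-\theta(x,v)\|^2+C\delta .$$
As $Q_v(\tilde\theta_v)\ge0$, we obtain $\|\tilde\theta_v-\theta(x,v)\|^2\le C(\delta+T^{-1/4})$. By (5.1) this is $o(\tau^2)$. ∎

From now on we condition on a pilot sample satisfying (5.3). All bounds are uniform over such samples, so the conclusions also hold unconditionally. We have
$$cp_v\le\tilde f_v\le Cp_v,\qquad\|\tilde\Omega_v-\Omega_v\|\le C\tau,\qquad\sup_{\|u-x\|\le2\delta}\|\gamma_v(u)\|\le C\tau .\tag{5.4}$$

The map $(\tilde t,t)\mapsto(\tilde t,\rho(\tilde t)^{-1}E_tg_1(Y,\tilde t))$ is smooth, with nonsingular derivative on the compact set $\{t=\tilde t\in\Theta_0\}$. By the inverse function theorem, the maps $J_v$ and $\Phi_v$ are defined on a common neighbourhood of zero. Their derivatives up to order $m+1$ are bounded there uniformly in $v$. Thus (2.1) holds for $\|u-x\|\le2\delta$, and there $\|e(u,v)\|\le C\tau^2$.

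Define
$$W_v(u)=\lambda_1^{-1}\Lambda_v\tilde f_vK_H(u-x)\,\ell(u)\otimes\tilde\Omega_v .$$
This function vanishes for $\|u-x\|>h$, and
$$\int\|W_v\|\le C\frac{\Lambda_vp_v}{\lambda_1},\qquad\int\|W_v\|^2\le\frac C{|H|}\Big(\frac{\Lambda_vp_v}{\lambda_1}\Big)^2.\tag{5.5}$$
The correction term in (2.3), divided by $\lambda_1$, and its target are
$$\hat{\mathcal R}=\sum_v\int W_v(u)\,\hat\Phi_v(du),\qquad\mathcal R=\sum_v\int W_v(u)\,\Phi_v(\gamma_v(u))\,du .$$

**Lemma 5.2.** $\hat{\mathcal R}-\mathcal R=o_p(\nu^{-1/2})$.

*Proof.* We first bound the bias. By (A3), the gradient of $\gamma_v$ is Hölder continuous with exponent $\beta-1$, uniformly in $v$. Since $K$ is symmetric, for $\|u-x\|\le h$ we have $\|\Pi_a\gamma_v(u)-\gamma_v(u)\|\le C(\delta2^{-a})^\beta$. Therefore $\gamma_v(u)=\sum_{a\ge0}D_a\gamma_v(u)$, with
$$\|D_a\gamma_v(u)\|\le C\tau\quad(a\ge0),\qquad\|D_a\gamma_v(u)\|\le C(\delta2^{-a})^\beta\quad(a\ge1).\tag{5.6}$$
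It follows that
$$P_{vj}[\gamma_v,\dots,\gamma_v]=\sum_{a_1,\dots,a_j\ge0}P_{vj}[D_{a_1}\gamma_v,\dots,D_{a_j}\gamma_v],$$
and the series converges absolutely.

The subsamples are independent, so the mean of (2.2) is obtained by replacing each $\hat\gamma_{vl}$ with $\gamma_v$. Its first line supplies the terms of the series with $\sum a_l\le A$. By the symmetry of $P_{vj}$, its second line supplies the terms that have exactly one nonzero index, that index exceeding $A$. Every omitted term thus has $\sum a_l>A$ and at least two nonzero indices. By (5.6), the omitted terms sum to at most
$$C\sum_{b>A}(b+1)^{m-1}\delta^{2\beta}2^{-\beta b}\le C(\log n)^m(\delta h)^\beta ,$$
where we used $2^{-A}\le2h/\delta$. The Taylor remainder of $\Phi_v$ is $O(\tau^{m+1})$ by (5.4), and $\sum_v\int\|W_v\|\le C$. Hence (5.2) gives $E\hat{\mathcal R}-\mathcal R=o(\nu^{-1/2})$.

We now bound the variance. Since $\Pi_A=\sum_{a\le A}D_a$, the statistic $\hat{\mathcal R}$ is a linear combination, with bounded coefficients, of $O((\log n)^m)$ terms of the following two types:
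$$\text{(I)}\quad\sum_v\int W_v(u)\,P_{vj}[D_{a_1}\hat\gamma_{v1}(u),\dots,D_{a_j}\hat\gamma_{vj}(u)]\,du,\qquad\textstyle\sum_l a_l\le A,$$
$$\text{(II)}\quad\sum_v\int W_v(u)\,P_{vj}[\hat\gamma_{v1}(du),\Pi_0\hat\gamma_{v2}(u),\dots,\Pi_0\hat\gamma_{vj}(u)].$$

In each term, split every factor into its mean and its centred part. Let $S\subset\{1,\dots,j\}$ be the nonempty set of positions carrying a centred part. The corresponding piece is an average, over all choices of one observation from each $I_l$ with $l\in S$, of a kernel $\mathcal K_S$ centred in each argument. Distinct summands are orthogonal, and centring does not increase the $L^2$ norm. So the piece has second moment at most $n_0^{-|S|}E\|\mathcal K_S\|^2$.

For type (I), let $d_a$ be the convolution kernel of $D_a$. Then $\mathcal K_S$ is the sum over $v$ of $\int W_v(u)P_{vj}[\cdots]\,du$, where the argument in position $l$ is
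$$\tilde f_v^{-1}I(Z_l=v)\big(1,s_v(Y_l)\big)\,d_{a_l}(u-X_l)\quad\text{if }l\in S,\qquad D_{a_l}\gamma_v(u)\quad\text{if }l\notin S .$$
Here $(X_l,Z_l,Y_l)$, $l\in S$, are independent observations. An argument of the first kind has second moment at most $Cp_v^{-1}(\delta2^{-a_l})^{-p}$. An argument of the second kind is bounded by $C\tau$. The summands for different $v$ have disjoint supports. Minkowski's inequality in $u$, (5.5), and the bound $\delta^{-p}2^{pA}\le h^{-p}\le|H|^{-1}$ give
$$\frac{E\|\mathcal K_S\|^2}{n_0^{|S|}}\le C\sum_v\Big(\frac{\Lambda_vp_v}{\lambda_1}\Big)^2\frac{\tau^{2(j-|S|)}}{n_0p_v|H|\,(n_0p_v\delta^p)^{|S|-1}} .\tag{5.7}$$

For type (II) with $1\notin S$, the same calculation applies with all $a_l=0$ and with $\gamma_v(u)$ in the first position. For type (II) with $1\in S$, the integral is replaced by evaluation at $u=X_1$. Condition on $X_1$. Each other position in $S$ contributes at most $C(p_v\delta^p)^{-1}$ to the second moment, and each position outside $S$ contributes at most $C\tau^2$. Integrating over the first observation contributes at most $Cp_v^{-1}\int\|W_v\|^2$. The second bound in (5.5) yields (5.7) again.

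Now $n_0p_v\delta^p\ge T\ge\tau^{-2}$ and $j\ge2$. So (5.7) is at most
$$C\frac{\lambda_2\,\tau^{2(j-1)}}{\lambda_1^2\,n_0|H|}\le C\,\frac{\tau^2\log n}{\nu}.$$
Summing the $L^2$ norms of all pieces, we find that $\hat{\mathcal R}-E\hat{\mathcal R}$ has $L^2$ norm at most $C\nu^{-1/2}\tau(\log n)^{m+1}=o(\nu^{-1/2})$. ∎

We can now prove the theorem. For $i\in I$, put
$$\kappa_i=\frac{K_H(X^i-x)\Lambda_{Z^i}}{n'\lambda_1},\qquad \ell_i=\ell(X^i),\qquad \epsilon_i=\xi^i-\psi(X^i,Z^i)+e(X^i,Z^i).$$
Then $E(\epsilon_i|X^i,Z^i)=0$. Also put
$$\chi(u,v)=\psi(u,v)-\psi(x,z)-\nabla\psi(x,z)(u-x).$$
Let $\hat a$ stack $\hat\psi(x,z)-\psi(x,z)$ and the columns of $B-\nabla\psi(x,z)H$. Equation (2.3) becomes
$$\mathcal J_n\hat a=R_1+R_2-R_3+\hat{\mathcal R},\qquad\mathcal J_n=\sum_{i\in I}\kappa_i\,\ell_i\ell_i^\top\otimes\tilde\Omega_{Z^i}.\tag{5.8}$$
Here $R_1,R_2,R_3$ are the sums $\sum_i\kappa_i\ell_i\otimes\tilde\Omega_{Z^i}y_i$ with $y_i$ equal to $\epsilon_i$, $\chi(X^i,Z^i)$ and $e(X^i,Z^i)$, respectively. All are sums of i.i.d. terms, and $\sum_iE\kappa_i^2\le C/\nu$.

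The entries of $\mathcal J_n$ have variance $O(1/\nu)$. Computing their means, we get
$$\mathcal J_n=\operatorname{diag}(1,\mu_2I_p)\otimes(G_1/\lambda_1)+o_p(1).\tag{5.9}$$
The eigenvalues of $G_j/\lambda_j$ are bounded and bounded away from zero.

By (2.1), $ER_3=\mathcal R$. The variance of $R_3$ is $O(\tau^4/\nu)$. Lemma 5.2 therefore gives
$$\hat{\mathcal R}-R_3=o_p(\nu^{-1/2}).$$

Next, for $\|u-x\|\le h$,
$$\chi(u,v)=\chi(u,z)+\{\psi(x,v)-\psi(x,z)\}+O(h\Delta_v),$$
and $\|\chi(u,z)\|\le Ch^2$ by (A4). Since the $\Delta_v$ are bounded, the variance of $R_2$ is at most $C\nu^{-1}(h^4+\lambda_1\bar\Delta/\lambda_2)$. This is $o(1/\nu)$, because (3.1) implies $\lambda_1\bar\Delta/\lambda_2=O\{(n|H|\lambda_2)^{-1/2}\}$. The mean of $R_2$ is $O(h^2+\bar\Delta)=O(\nu^{-1/2})$. Replacing $f(u,v)\tilde\Omega_v$ by $f(x,v)\Omega_v$ causes an error of at most $C\tau p_v$ in cell $v$. So the first $q$ entries of $ER_2$ equal
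$$\lambda_1^{-1}G_1(B_H+b_w)+O\{\tau(h^2+\bar\Delta)\}=\lambda_1^{-1}G_1(B_H+b_w)+o(\nu^{-1/2}).$$

Finally, $R_1$ has mean zero and variance $O(1/\nu)$. On the support of the kernel,
$$\operatorname{var}(\epsilon_i|X^i=u,Z^i=v)=\Omega_v^{-1}+O(\tau),$$
and the conditional third absolute moments are bounded. The covariance matrix of the first $q$ entries of $\nu^{1/2}R_1$ is thus $\lambda_2^{-1}G_2\int K^2+o(1)$. Lyapunov's condition holds because $\lambda_3\le\lambda_2$ and
$$\nu^{3/2}\sum_iE\kappa_i^3\le\frac{C\lambda_3}{(n|H|)^{1/2}\lambda_2^{3/2}}\le\frac C{(n|H|\lambda_2)^{1/2}}\to0 .$$

The right-hand side of (5.8) is $O_p(\nu^{-1/2})$. Hence (5.9) gives
$$\hat\psi(x,z)-\psi(x,z)=B_H+b_w+\lambda_1G_1^{-1}R_1^{(0)}+o_p(\nu^{-1/2}),$$
where $R_1^{(0)}$ denotes the first $q$ entries of $R_1$. The third term on the right is asymptotically normal with covariance $\Sigma_n$. This proves (3.3). ∎

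### 5.3 Proof of Theorem 3.2

Let $P_0$ be the law of the sample under a constant $\theta^\circ$ in the interior of $\Theta_0$. After an affine change of $Y$, we may suppose that it has $r=0$ and $\sigma^2=1$. In the frontier model we keep $\sigma_u$ fixed throughout. Its data are then obtained from normal data by subtracting independent half-normal variables, which cannot increase total variation distances. It is therefore enough to bound these distances in the normal model.

Let $\varphi$ be a smooth function supported in the unit ball, with $0\le\varphi\le1$ and $\varphi(0)=1$. Let $\omega\to0$ at least as fast as a negative power of $n$. Choose a fixed integer $m_1$ with $n\omega^{p+2\beta m_1}\to0$.

Let $\zeta_v$, $v\in\mathcal D$, be i.i.d. with a finitely supported law whose first $m_1-1$ moments are those of $N(0,1)$. Gauss–Hermite quadrature provides such a law. Put
$$\varphi_\omega(u)=c_0\,\omega^\beta\varphi\{(u-x)/\omega\},\qquad r_\zeta(u,v)=\zeta_v\varphi_\omega(u),\qquad\sigma^2_\zeta(u)=1-\varphi_\omega(u)^2 .$$
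The gradient of $r_\zeta(\cdot,v)$ has Hölder constant $O(c_0)$ for the exponent $\beta-1$. The second derivatives of $\sigma_\zeta^2$ are $O(\omega^{2\beta-2})$. For a small fixed $c_0$, all these functions therefore belong to $\mathcal F_n$ when $n$ is large. Let $P_1$ be the law of the sample, averaged over $\zeta$.

Let $\mathrm{He}_j$ denote the Hermite polynomials. By Mehler's formula, the density of $N(b\zeta,1-b^2)$ relative to $N(0,1)$ is $\sum_{j\ge0}b^j\mathrm{He}_j(\zeta)\mathrm{He}_j(y)/j!$ for $|b|<1$. Hence the inner product, under the null law, of the one-observation likelihood ratios for $\zeta$ and $\zeta'$ is $1+N^{-1}\sum_v\Gamma(\zeta_v,\zeta'_v)$, where
$$\Gamma(\zeta,\zeta')=\sum_{j\ge1}E\{\varphi_\omega(X)^{2j}\}\frac{\mathrm{He}_j(\zeta)\mathrm{He}_j(\zeta')}{j!}.$$
Cramér's inequality gives $|\mathrm{He}_j|\le C\sqrt{j!}$ on bounded sets, so $|\Gamma|\le C\omega^{p+2\beta}$. Also $E\,\mathrm{He}_j(\zeta_v)=0$ for $1\le j<m_1$. For independent copies this gives $E\Gamma\le C\omega^{p+2\beta m_1}$.

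Using $1+t\le e^t$, independence over $v$, and Hoeffding's lemma, we obtain
$$\log\{1+\chi^2(P_1,P_0)\}\le N\log E\,e^{n\Gamma/N}\le o(1)+C\,\frac{n^2\omega^{2p+4\beta}}N .\tag{5.10}$$

To prove (i), take $\omega^{2p+4\beta}=c_1N/n^2$. For small $c_1$, (5.10) bounds the total variation distance between $P_0$ and $P_1$ by $1/2$. The values of $\psi(x)$ under the two hypotheses differ by $c_0^2\omega^{2\beta}$, which is a constant multiple of $(N/n^2)^{\beta/(2\beta+p)}$. Under one of the hypotheses, any estimator errs by at least half this amount with probability at least $1/4$.

To prove (ii), suppose that $N\ge cn^\alpha$ along a subsequence, and work along it. With $h=n^{-1/(p+4)}$, take $\omega^{2\beta}=sh^2$ for a small fixed $s>0$. Since $n^2h^{4+2p/\beta}=n^\alpha$, (5.10) shows that the total variation distance between $P_0$ and $P_1$ is at most $Cs^{1+p/(2\beta)}+o(1)$. The constant $C$ does not depend on $s$.

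As $\beta>1$, we have $h/\omega\to0$. Under every alternative, therefore,
$$\psi(x)+B_H=1-c_0^2sh^2\{1+o(1)\},\qquad b_w=0 .$$
Moreover, $h^{-4}\Sigma_n$ tends to the same constant $V>0$ as under $P_0$, uniformly in $\zeta$.

Suppose that an estimator $\check\psi$ satisfies (3.3) along every sequence in $\mathcal F_n$. Then the convergence is uniform in $\zeta$, and so it also holds under the mixture. Thus $h^{-2}(\check\psi-1)$ converges to $N(0,V)$ under $P_0$ and to $N(-c_0^2s,V)$ under $P_1$. The limiting probabilities of the event $\{\check\psi\le1\}$ differ by at least a constant multiple of $s$. For small $s$ this contradicts the bound $Cs^{1+p/(2\beta)}$. ∎

## 6 Conclusions

The normal limit of mixed-data local likelihood estimation extends well beyond a fixed number of cells, once the nonlinear part of the score is corrected across cells. Under the conditions of Section 5.1 with $\beta=2$, a function shared by $n^{1-\varepsilon}$ equally likely cells is estimated with their pooled information, although the remaining functions differ among them. For $\beta\in(1,2]$ the critical exponent is $\alpha$. It is sharp for the noise variance in normal and frontier models.

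Several questions remain open. We have not treated the narrow range of $N$ between $n^{\alpha-\varepsilon}$ for every $\varepsilon>0$ and $n^\alpha$. We do not know whether the smoothness of the design densities can be dispensed with, and particular models may allow more cells than the two in Theorem 3.2. The order $m$ was chosen to simplify the proof. Its practical choice, and data-driven bandwidths, need further study.
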